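# Optimal Non-stationary Linear Bandits without a Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard algorithms for non-stationary linear bandits keep a $d\times d$ covariance matrix. Wang, Zhao and Zhou (2023) reduced the number of such matrices in the weighted strategy from two to one. We show that the last one can also be removed, and that the regret can be made optimal at the same time. For $K$ arms that are fixed or drawn from an unknown distribution, our algorithm stores $\tilde O(d)$ bits and takes $\tilde O(Kd)$ time per round. Its dynamic regret is $\tilde O(\sqrt{dT}+d^{1/3}P_T^{1/3}T^{2/3})$, without knowledge of the path length $P_T$. It needs no eigenvalue, rank or diversity condition, and to our knowledge the result is new even for stationary problems. If the arm distribution undergoes $N_T$ large shifts, the regret grows by $\tilde O(\sqrt{dN_TT})$. We prove that this term is nearly optimal for subquadratic memory. A covariance matrix therefore protects against shifting arms, but is not needed for a drifting parameter.

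## 1 INTRODUCTION

In a non-stationary linear bandit, arm $x\in\mathbb R^d$ has mean reward $x^\top\theta_t$ in round $t$, and the unknown parameter $\theta_t$ moves. Its movement is measured by the path length $P_T$ or by the number of changes $\Gamma_T$. Sliding windows, weights and restarts forget in different ways, but the standard algorithms of all three kinds rest on a covariance matrix. The matrix computes the estimate, supplies the confidence widths and steers exploration. It also dominates the cost, with $d^2$ memory and $Kd^2$ time to score $K$ arms.

Wang, Zhao and Zhou (2023) showed that part of this cost came from the analysis. By measuring bias and variance in one local norm, they removed one of the two matrices used by Russac et al. (2019). Their regret bound remains suboptimal, and the other matrix still costs $d^2$. We ask what this last matrix is needed for.

**Table 1.** Drift terms and costs for $K$ arms, up to logarithms. Rows 1 and 3 are tuned using $P_T$, while rows 2 and 4 are not. The regret bounds in rows 1 and 2 also cover infinite arm sets.

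| Algorithm | Arm sets | Drift term | Memory | Time |
|---|---|---|---|---|
| LB-WeightUCB (Wang et al., 2023, 2026) | arbitrary | $d^{3/4}P_T^{1/4}T^{3/4}$ | $d^2$ | $Kd^2$ |
| MASTER (Wei and Luo, 2021) | fixed | $d\,P_T^{1/3}T^{2/3}$ | $d^2$ | $Kd^2$ |
| Restarted SupLinUCB (Hu et al., 2026) | oblivious | $d^{1/2}P_T^{1/3}T^{2/3}$ | $d^2$ | $Kd^2$ |
| **Theorem 1** | fixed or i.i.d. | $d^{1/3}P_T^{1/3}T^{2/3}$ | $d$ | $Kd$ |

**Our Results.** Theorem 1 gives an algorithm with regret

$$\tilde O\Big(\sqrt{d(1+N_T)T}+\min\big\{\sqrt{d\Gamma_TT},\ d^{1/3}P_T^{1/3}T^{2/3}\big\}\Big),$$

where $N_T$ counts the times the arm distribution moves by more than a factor of two. The algorithm knows none of $P_T,\Gamma_T,N_T$. Up to logarithms, its memory is the size of one parameter vector and its running time is the time to read the arms. For $N_T=0$ and $K\ge d$, its regret is minimax optimal up to logarithms among all algorithms.

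Theorem 2 shows that the term $\sqrt{dN_TT}$ is necessary for subquadratic memory, up to a factor $N_T^{o(1)}$, even when the parameter never moves.

## 2 RELATED WORK

**Non-stationary Linear Bandits.** The window, weight and restart methods are due to Cheung et al. (2019), Russac et al. (2019) and Zhao et al. (2020). Zhao and Zhang (2021) found that least squares can amplify drift, which is why their corrected guarantees scale as $T^{3/4}$. Table 1 lists later improvements. Lee and Oh (2026) study generalized linear models with a per-round cost independent of $t$. Our concern is the dependence on $d$.

**Bandits with Cheap Updates.** The guarantees of matrix sketching depend on a small spectral tail (Kuzborskij et al., 2019). Those of gradient-based bandits use eigenvalue conditions (Korda et al., 2015; Ding et al., 2021). Averaged stochastic gradient descent has prediction risk $O(d/n)$ without such conditions (Polyak and Juditsky, 1992; Bach and Moulines, 2013). Combining it with the reduction of Simchi-Levi and Xu (2022) suggests a low-memory route to stationary regret $\sqrt{KdT}$, which loses a factor $\sqrt K$. Ruan et al. (2021) obtain $\tilde O(\sqrt{dT})$ for random arm sets through optimal designs described by covariance matrices.

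**Borrowed Ideas.** Our confidence widths are a form of randomized priors (Osband et al., 2018), and the reason they are conservative is close to that of Ciosek et al. (2020). Our exploration rule adapts the multiplicative design algorithm of Titterington (1976) and its analysis by Cohen et al. (2019). Our outer loop is a variant of MASTER (Wei and Luo, 2021), which builds on the random replays of Auer et al. (2019) and Chen et al. (2019).

**Memory Lower Bounds.** Superlinear memory bounds are known for streaming regression (Dagan et al., 2019; Sharan et al., 2019) and convex optimization (Marsden et al., 2022). The nested periods in our lower bound follow the outline of Blanchard (2024) for feasibility problems. Our instance and the volume argument are different.

## 3 LINEAR BANDITS

### 3.1 Problem Setting

Let $K,T\ge2$. Parameters $\theta_t$ and distributions $\mathcal D_t$ over lists of $K$ arms are fixed in advance and unknown. In round $t$ the learner sees an independent draw $\mathcal X_t\sim\mathcal D_t$ and picks $X_t\in\mathcal X_t$. It receives a reward $r_t$ with mean $X_t^\top\theta_t$, drawn from a law that depends only on $(t,X_t)$. A fixed arm set is the case where $\mathcal D_t$ is a point mass. The dynamic regret is

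$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}x^\top\theta_t-X_t^\top\theta_t\Big).$$

**Assumption 1.** All arms and parameters have Euclidean norm at most $1$, and $|r_t|\le1$.

Let $P_T=\sum_{t\ge2}\|\theta_t-\theta_{t-1}\|$, and let $\Gamma_T$ be the number of nonzero terms in this sum. Write $P_I$ for the path length inside an interval $I$.

Call $I$ *balanced* if $\mathcal D_s\le2\mathcal D_t$ as measures for all $s,t\in I$. Let $N_T$ be the least number of cuts that divide $[T]$ into balanced intervals. The distribution may change in every round and still have $N_T=0$. If its density changes by a factor of at most $e^\delta$ per round, then $N_T\le2\delta T$.

Call $I$ *stable* if it is balanced and $P_I\le\sqrt{d/|I|}$. Subintervals of stable intervals are stable.

We write $v_t^*(\mathcal X)=\max_{x\in\mathcal X}x^\top\theta_t$ and $f_t^*=\mathbb E_{\mathcal D_t}v_t^*$. The letter $c$ denotes absolute constants, and $\tilde O$ hides powers of $\log(dKT)$.

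### 3.2 Algorithm and Regret Guarantee

We replace the three uses of the covariance matrix in turn, and then add an outer loop that adapts to the drift.

**Estimator.** Given features $X_s$, labels $\ell_s$ and a starting point $w_1$, run

$$w_{s+1}=w_s+\tfrac14X_s(\ell_s-X_s^\top w_s),\qquad \bar w=\frac1n\sum_{s=1}^nw_s.\tag{1}$$

**Lemma 1.** *Let $w_1$ and the pairs $(X_s,\ell_s)_{s\le n}$ be independent, and suppose that:*

- *$\mathbb Ew_1=0$ and $\mathbb Ew_1w_1^\top\preceq I$;*
- *$\|X_s\|\le1$, $|\ell_s|\le1$ and $\mathbb E[\ell_s\mid X_s]=X_s^\top\vartheta_s$, where $(\vartheta_s)$ is a deterministic path of length at most $1$ in the unit ball;*
- *$\Sigma_s=\mathbb EX_sX_s^\top$ satisfies $\Sigma/2\preceq\Sigma_s\preceq2\Sigma$ for some $0\preceq\Sigma\preceq I$.*

*Put $V=I+n\Sigma$ and $\bar\vartheta=\frac1n\sum_s\vartheta_s$. Then for every $x$,*

$$\mathbb E\big(x^\top(\bar w-\bar\vartheta)\big)^2\le35^2\,\|x\|_{V^{-1}}^2.$$

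Thus (1) is as accurate as ridge regression in every direction, up to a constant. It also estimates the plain time average of the parameter, so drift is not amplified. The matrix $V$ appears only in the analysis.

**Confidence Bounds.** To measure $\|x\|_{V^{-1}}$, we run (1) a second time on the same features. In this run the labels and the coordinates of the starting point are independent random signs. We call its output $\bar z$ a *probe*. Lemma 1, with $\vartheta_s=0$, bounds $|x^\top\bar z|$ from above. The next lemma bounds it from below.

**Lemma 2.** *For features as in Lemma 1 and every $x$, we have $\mathbb P\big(|x^\top\bar z|\ge\|x\|_{V^{-1}}/6\big)\ge1/8$.*

Both lemmas are proved in Section 5.

Set $B=512\lceil8\log(KT)\rceil$. A *stage* with policy $\pi$ and size $n$ plays $X_t\sim\pi(\cdot\mid\mathcal X_t)$ for $B$ batches of $n$ rounds. Batch $b$ produces an estimate $\bar w_b$, using $w_1=0$ and the rewards as labels, and a probe $\bar z_b$. The stage keeps these $2B$ vectors. They define a center and a width for every arm:

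$$\begin{aligned}\hat r(x)&=\text{the }(B/2)\text{-th largest of the }x^\top\bar w_b,\\ \omega(x)&=420\cdot\big(\text{the }(B/16)\text{-th largest of the }|x^\top\bar z_b|\big)+2\sqrt{d/n}.\end{aligned}\tag{2}$$

**Selection Criterion.** A stage gives small widths to the arms that it plays often. To cover all arms, we multiply each arm's probability by its width and repeat. We will see that $J=\lceil\log_2K\rceil$ repetitions suffice.

> **Algorithm 1: LB-Probe**
>
> Set $\mathcal A_0(\mathcal X)=\mathcal X$ and $v\equiv0$. For phases $m=0,1,\dots$:
>
> 1. Let $\pi_1(\cdot\mid\mathcal X)$ be uniform on $\mathcal A_m(\mathcal X)$.
> 2. For $j=1,\dots,J$, run a stage with policy $\pi_j$ and size $2^m$ to get $(\hat r_j,\omega_j)$. Set $\pi_{j+1}(x\mid\mathcal X)\propto\pi_j(x\mid\mathcal X)\,\omega_j(x)$.
> 3. For each $x$, let $(\hat r(x),\omega(x))$ be the pair $(\hat r_j(x),\omega_j(x))$ of smallest width.
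> 4. Let $\mathcal A_{m+1}(\mathcal X)$ consist of those $x\in\mathcal A_m(\mathcal X)$ with $\hat r(x)+\omega(x)\ge\max_{x'\in\mathcal A_m(\mathcal X)}\big(\hat r(x')-\omega(x')\big)$.
> 5. Set the *value estimate* $v(\mathcal X)=\max_{x\in\mathcal A_m(\mathcal X)}\hat r(x)$, clipped to $[-1,1]$.

The functions $\mathcal A_m$, $\pi_j$ and $v$ are evaluated on each new arm list from the stored vectors.

**Lemma 3.** *Let $I$ be stable with first round $t_0$. Run Algorithm 1 on a fixed set $\mathcal T\subseteq I$ of $\tau\ge1$ rounds, and let $v$ be its final value estimate. With $D=c\,dJB$ and probability at least $1-3T^{-6}$,*

$$\Big|\sum_{t\in\mathcal T}(f_t^*-r_t)\Big|\le\sqrt{D|I|},\qquad\mathbb E_{\mathcal D_{t_0}}|v-v_{t_0}^*|\le\sqrt{D/\tau}.$$

The proof is in Appendix A. In a stationary problem, Algorithm 1 alone therefore has expected regret $O(\sqrt{dT\log K\log(KT)})$.

**Unknown Non-stationarity.** We run copies of Algorithm 1 on random intervals of all lengths. Unlike in MASTER, the optimal value $f_t^*$ can vary widely within a stable interval. We therefore compare each reward with a value estimate for the current arm list.

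Let $G=c\,d\log^6(KT)$ with $c$ large enough. The *dyadic intervals* of a block are those obtained from it by repeated halving, including the block itself.

> **Algorithm 2: Adaptive LB-Probe**
>
> An epoch starts with $v\equiv0$ and runs blocks of lengths $H=1,2,4,\dots$. In each block:
>
> 1. When a dyadic interval $Q$ begins, mark it independently with probability $\sqrt{|Q|/H}$. Give each marked interval a fresh copy of Algorithm 1.
> 2. Play round $t$ with the copy of the shortest marked interval containing $t$. The other copies pause. Set $y_t=r_t-v(\mathcal X_t)$.
> 3. If $\big|\sum_{s\in Q,\,s\le t}y_s\big|>6\sqrt{G|Q|}$ for some marked $Q\ni t$, start a new epoch in round $t+1$.
> 4. If the block ends and the test never fired, replace $v$ by the value estimate of the copy that played the most rounds in it.

**Theorem 1.** *Let $Z=1+N_T+\min\{\Gamma_T,(P_T^2T/d)^{1/3}\}$. Under Assumption 1, Algorithm 2 satisfies*

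$$\mathbb ER_T\le c\sqrt{dZT}\,\log^{7/2}(KT)=\tilde O\Big(\sqrt{d(1+N_T)T}+\min\big\{\sqrt{d\Gamma_TT},\,d^{1/3}P_T^{1/3}T^{2/3}\big\}\Big).$$

*It can be implemented with $O(d\log^5(dKT))$ bits of memory between rounds and $O(Kd\log^3(KT))$ arithmetic operations in every round.*

The proof is in Appendix B.

The drift terms cannot be improved when $K\ge d$. The hard instances of Besbes et al. (2014) have $d$ Bernoulli arms, one with mean $\frac12+\epsilon$ and the rest with mean $\frac12$. After mapping rewards to $\pm1$, they become linear bandits on the standard basis with $\theta_t=2\epsilon e_{i_t}$. They force regret $\Omega(d^{1/3}P_T^{1/3}T^{2/3})$ for $1\le P_T\le T/d$, and $\Omega(\sqrt{d\Gamma_TT})$ for $1\le\Gamma_T\le T/d$.

## 4 MEMORY-BOUNDED LEARNERS

With a fixed parameter, SupLinUCB has regret $\tilde O(\sqrt{dT})$ whatever $N_T$ is (Chu et al., 2011). This section shows that such robustness requires nearly quadratic memory.

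### 4.1 Problem Setting

An *$M$-bit learner* carries a state in $\{0,1\}^M$ between rounds. Its action is a measurable function of the state and $\mathcal X_t$. Its next state is a measurable function of these and $r_t$. Both functions may also depend on $t$ and on a random tape that is not charged to memory.

### 4.2 Regret Lower Bound

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $N\ge16$ and $\psi=\exp(C\sqrt{\log N}\log\log N)$. Suppose $d\ge\psi$, $T\ge(dN)^2$ and $M\le d^2/\psi$. Then for every $M$-bit learner there is an instance with $K=2$, $P_T=0$ and $N_T\le N$ on which*

$$\mathbb ER_T\ge\sqrt{dNT}/\psi.$$

Note that $\psi=N^{o(1)}$. For horizons polynomial in $d$ and $N\le\sqrt T/d$, Theorems 1 and 2 therefore match up to $T^{o(1)}$ for every memory budget between $\tilde O(d)$ and $d^{2-\epsilon}$.

In the hard instance, the arms are built from a fixed random matrix with one slice projected out. The rewards depend on the missing slice, which the learner may have seen earlier but could not store. The proof is in Appendix C.

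## 5 ANALYSIS FRAMEWORK

As in Wang et al. (2023), one local norm controls both bias and variance. Here it enters through a sequence that runs backward in time. Throughout this section, $\sigma=\|x\|_{V^{-1}}$.

**Proof of Lemma 1.** Let $A_s=I-\Sigma_s/4$, $e_s=w_s-\vartheta_s$ and $\xi_s=X_s(\ell_s-X_s^\top w_s)+\Sigma_se_s$. The $\xi_s$ are martingale differences, and

$$e_{s+1}=A_se_s+\tfrac14\xi_s+(\vartheta_s-\vartheta_{s+1}).\tag{3}$$

*Stability.* Taking means in (3) gives $\|\mathbb Ee_s\|\le2$, so $\|\mathbb Ew_s\|\le3$. We show by induction that $\operatorname{Cov}(w_s)\preceq10I$. If this holds at step $s$, then $\mathbb Ew_sw_s^\top\preceq19I$. Since $X_s$ is independent of $w_s$,

$$\mathbb E\xi_s\xi_s^\top\preceq\mathbb E\big[(2+2(X_s^\top w_s)^2)X_sX_s^\top\big]\preceq40\,\Sigma_s.\tag{4}$$

Using $A_s^2\preceq A_s$, we get $\operatorname{Cov}(w_{s+1})\preceq10A_s+\frac{40}{16}\Sigma_s=10I$.

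*Decomposition.* Define deterministic vectors by $p_{n+1}=0$ and $p_s=A_sp_{s+1}+x/n$. Telescoping $p_s^\top e_s$ with (3) gives

$$x^\top(\bar w-\bar\vartheta)=\underbrace{p_1^\top e_1+\sum_{s<n}p_{s+1}^\top(\vartheta_s-\vartheta_{s+1})}_{\text{bias part}}+\underbrace{\frac14\sum_{s<n}p_{s+1}^\top\xi_s}_{\text{variance part}}.$$

Because $p_s-x/n=A_sp_{s+1}$,

$$\|p_s\|^2\le\|A_sp_{s+1}\|^2+\tfrac2nx^\top p_s\le\|p_{s+1}\|^2-\tfrac14\|p_{s+1}\|_{\Sigma_s}^2+\tfrac2nx^\top p_s.$$

Put $E^2=\frac1n\sum_s\|p_s\|_V^2=\frac1n\sum_s\|p_s\|^2+\sum_s\|p_s\|_\Sigma^2$. By Cauchy–Schwarz, $\frac1n\sum_s|x^\top p_s|\le\sigma E$. Summing the last display from $s$ to $n$ gives

$$\|p_s\|^2+\frac14\sum_{i\ge s}\|p_{i+1}\|_{\Sigma_i}^2\le2\sigma E.\tag{5}$$

Since $\Sigma\preceq I$ and $\Sigma\preceq2\Sigma_i$, the case $s=1$ gives $\sum_s\|p_s\|_\Sigma^2\le16\sigma E$. Hence $E^2\le18\sigma E$, so $E\le18\sigma$. Substituting into (5),

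$$\max_s\|p_s\|\le6\sigma,\qquad\sum_s\|p_{s+1}\|_{\Sigma_s}^2\le144\sigma^2.$$

*Bias part.* We have $\mathbb Ee_1e_1^\top\preceq2I$, and the path has length at most $1$. The $L^2$ norm of the bias part is therefore at most $6(\sqrt2+1)\sigma$.

*Variance part.* By (4), its $L^2$ norm is at most $\frac14\sqrt{40\cdot144}\,\sigma$. The two bounds add to less than $35\sigma$. ∎

**Proof of Lemma 2.** Assume $x\ne0$. Given the features, the output of (1) is linear in the starting point and the labels:

$$x^\top\bar w=a^\top w_1+\sum_sb_s\ell_s.$$

Let $u=V^{-1}x$. Started at $u$ with labels $X_s^\top u$, the recursion never moves. Therefore

$$\sigma^2=x^\top u=a^\top u+\sum_sb_sX_s^\top u\le\big(\|a\|^2+\|b\|^2\big)^{1/2}\Big(\|u\|^2+\sum_s(X_s^\top u)^2\Big)^{1/2}.$$

The last bracket has mean at most $2u^\top Vu=2\sigma^2$. With probability at least $3/4$ it is at most $8\sigma^2$, and then $\|a\|^2+\|b\|^2\ge\sigma^2/8$.

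Given the features, $x^\top\bar z$ is a Rademacher sum with variance $\|a\|^2+\|b\|^2$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, its square is at least a quarter of its variance with probability at least $3/16$. So $|x^\top\bar z|\ge\sigma/\sqrt{32}$ with probability at least $9/64$. ∎

## 6 CONCLUSION

For fixed or randomly drawn arms, optimal dynamic regret needs neither a covariance matrix nor knowledge of the drift. Quadratic memory is needed only to make large shifts of the arm distribution free.

Our results concern finitely many arms, bounded rewards and the linear model. The logarithmic factors are large, so the savings are asymptotic, and we report no experiments. Algorithm 2 uses restarts, so it does not answer the question of Wang et al. (2023) about tuning a discount factor online. Extending Lemma 1 to generalized linear rewards is also open.

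## A Analysis of LB-Probe

We prove Lemma 3. Both claims are trivial if $|I|<d$, so assume $|I|\ge d$. Then $P_I\le1$. Write $\theta=\theta_{t_0}$ and $\mathcal D=\mathcal D_{t_0}$.

**One stage.** Consider a completed stage with policy $\pi$ and size $n$, and condition on the history before it. Let $\Sigma=\mathbb E[xx^\top]$ for $\mathcal X\sim\mathcal D$ and $x\sim\pi(\cdot\mid\mathcal X)$, and let $V=I+n\Sigma$. The batches are independent. Since $I$ is balanced, each satisfies the hypotheses of Lemmas 1 and 2. The average parameter of each batch is within $P_I\le\sqrt{d/n}$ of $\theta$.

Fix $x$ in the unit ball and put $\sigma=\|x\|_{V^{-1}}$. By Chebyshev's inequality and Lemma 2, each batch satisfies

$$\mathbb P\big(|x^\top(\bar w_b-\theta)|>70\sigma+\sqrt{d/n}\big)\le\tfrac14,\quad\mathbb P\big(|x^\top\bar z_b|>210\sigma\big)\le\tfrac1{32},\quad\mathbb P\big(|x^\top\bar z_b|\ge\tfrac\sigma6\big)\ge\tfrac18.$$

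Apply Hoeffding's inequality to the number of batches in which each event occurs. With probability at least $1-3e^{-B/512}$, the center in (2) has error at most $70\sigma+\sqrt{d/n}$ and the probe quantile lies in $[\sigma/6,210\sigma]$. In that case

$$|\hat r(x)-x^\top\theta|\le\omega(x)\le c\big(\|x\|_{V^{-1}}+\sqrt{d/n}\big),\tag{6}$$

and the first inequality holds with $\sqrt{d/n}$ to spare.

Call an arm list *good* if (6) holds for all its arms in all completed stages. By Fubini's theorem, the expected $\mathcal D$-measure of the other lists is at most $3KTe^{-B/512}$. By Markov's inequality, this measure is at most $1/T$ with probability at least $1-T^{-6}$. We work on that event.

**One phase.** Consider a completed phase $m$, with $n=2^m$. Let $W_j(\mathcal X)=\sum_x\pi_j(x\mid\mathcal X)\omega_j(x)$, and let $\bar W$ be the average of $W_1,\dots,W_J$. For $x\in\mathcal A_m(\mathcal X)$,

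$$1\ge\pi_{J+1}(x\mid\mathcal X)\ge\frac1K\prod_{j=1}^J\frac{\omega_j(x)}{W_j(\mathcal X)}.$$

The AM–GM inequality and $K^{1/J}\le2$ give

$$\omega(x)=\min_j\omega_j(x)\le2\bar W(\mathcal X).\tag{7}$$

Let $\Sigma,V$ be the matrices of stage $j$. For $\mathcal X\sim\mathcal D$ and $x\sim\pi_j(\cdot\mid\mathcal X)$, we have $\mathbb E\|x\|_{V^{-1}}^2=\operatorname{tr}(\Sigma V^{-1})\le d/n$. So (6) yields

$$\mathbb E_{\mathcal D}\big[\bar W\,\mathbf 1_{\rm good}\big]\le c\sqrt{d/2^m}.\tag{8}$$

On a good list, the best arm $x^*$ for $\theta$ is never eliminated. By (7), every $x\in\mathcal A_{m+1}(\mathcal X)$ satisfies

$$(x^*-x)^\top\theta\le2\omega(x^*)+2\omega(x)\le8\bar W(\mathcal X).$$

Similarly, $|v(\mathcal X)-x^{*\top}\theta|\le2\bar W(\mathcal X)$. The other lists contribute at most $2/T$ to each expectation. By (8), the policies of phase $m+1$ have expected gap at most $c\sqrt{d/2^m}$ under $(\mathcal D,\theta)$. The same bound holds for the expected error of $v$.

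**Summation.** If the last phase completed within $s$ rounds is $m$, then $s<JB\,2^{m+2}$. If none is completed, then $s<JB$. Taking $s=\tau$ proves the second claim.

It also follows that the policy in the copy's $s$-th round has expected gap at most $c\sqrt{dJB/s}$ under $(\mathcal D,\theta)$. Passing to $(\mathcal D_t,\theta_t)$ at most doubles this gap and adds $2P_I$. Thus

$$0\le\sum_{t\in\mathcal T}\big(f_t^*-\mathbb E[r_t\mid\text{past}]\big)\le c\sqrt{dJB|I|}.$$

By Azuma's inequality, replacing the conditional means by the rewards changes the sum by at most $\sqrt{12|I|\log T}$, except with probability $2T^{-6}$. ∎

## B Analysis of Adaptive LB-Probe

We prove Theorem 1. Let $g_t=f_t^*-\mathbb E_{\mathcal D_t}v$, where $v$ is the function in force in round $t$. Since $v$ is fixed before that round, $\mathbb ER_T=\mathbb E\sum_t(g_t-y_t)$. Also $|g_t|,|y_t|\le2$.

**Counting unstable intervals.** Any family of disjoint unstable intervals has at most $Z-1$ members. At most $N_T$ of them are unbalanced. Each of the others contains a parameter change and satisfies $1<(P_I^2|I|/d)^{1/3}$. By Hölder's inequality, there are at most $\min\{\Gamma_T,(P_T^2T/d)^{1/3}\}$ of these.

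Cut $[T]$ greedily into maximal stable *segments*. The union of two consecutive segments is unstable, so there are at most $2Z$ segments.

**A good event.** We claim that an event $\mathcal E$ of probability at least $1-c/T$ has the following two properties.

- **(E1)** For every marked $Q$ and every stable prefix $Q'$ of $Q$ played in its block, $\big|\sum_{t\in Q'}(g_t-y_t)\big|\le\sqrt{G|Q|}$.
- **(E2)** The function $v$ passed on by a completed stable block of length $H$ satisfies $\mathbb E_{\mathcal D_{t_0}}|v-v^*_{t_0}|\le\sqrt{G/H}$ for some $t_0$ in that block.

Condition on the history before a block. For the analysis, draw all its marks at once and let it run to its end, or to round $T$, ignoring the test.

For a dyadic $Q$, the number of marked subintervals of length $n$ is binomial with mean at most $\sqrt{|Q|/n}$. By Chernoff's bound, it exceeds $6\sqrt{|Q|/n}\log_2T$ with probability at most $T^{-6}$. Outside these events,

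$$\sum_{\text{marked }Q''\subseteq Q}\sqrt{|Q''|}\le\Lambda\sqrt{|Q|},\qquad\Lambda=6(1+\log_2T)^2.\tag{9}$$

Given the marks, each copy plays a fixed set of rounds. Apply Lemma 3 to each copy on each stable prefix of its interval. Also apply Hoeffding's inequality, at level $T^{-6}$, to $\sum(v(\mathcal X_t)-\mathbb E_{\mathcal D_t}v)$ on each subinterval of the block. Over all blocks there are $O(T^3)$ events, each failing with probability $O(T^{-6})$.

The rounds of $Q'$ are played by the copies of marked intervals $Q''\subseteq Q$, each within the stable prefix $Q''\cap Q'$. Summing their bounds with (9) gives $\Lambda\sqrt{D|Q|}+c\sqrt{|Q|\log T}$. This proves (E1).

If the busiest copy of a completed block plays $\tau$ rounds, then $H\le\sqrt\tau\sum_{\text{marked }Q}\sqrt{|Q|}\le\Lambda\sqrt{\tau H}$. So $\tau\ge H/\Lambda^2$, and Lemma 3 gives (E2).

**No false alarms.** Suppose that $\mathcal E$ holds and the current epoch is stable through round $t$. The test cannot fire when $H=1$. For $H\ge2$, stability and (E2) for the previous block give

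$$|g_s|\le2\sqrt{2G/H}+\sqrt{2d/H}\le5\sqrt{G/H}$$

for all rounds $s\le t$ of the current block. With (E1), every tested sum has absolute value at most $6\sqrt{G|Q|}$, so the test does not fire.

Hence every epoch ended by the test is unstable, and there are at most $Z$ epochs on $\mathcal E$.

**Regret of one block.** Call a dyadic interval $Q$ *heavy* if it is stable and $\sum_{t\in Q}g_t>7\sqrt{G|Q|}$. Heaviness is determined when the block starts. Single rounds are never heavy.

Order the heavy intervals by right endpoint. Let $Y$ be the sum of $\sqrt{|Q|/H}$ over those $Q$ for which no earlier heavy interval is marked. The conditional mean of $Y$ is the probability that some heavy interval is marked, so it is at most $1$.

Let $\mathcal B$ be the rounds played in the block, without the last one. The test does not fire in $\mathcal B$, and the whole block is always marked, so

$$-\sum_{t\in\mathcal B}y_t\le6\sqrt{GH}.$$

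On $\mathcal E$, a marked heavy interval makes the test fire by its last round, by (E1). Thus all heavy intervals inside $\mathcal B$ are unmarked. They come first in the order, so

$$\sum_{\text{heavy }Q\subseteq\mathcal B}\sqrt{|Q|}\le Y\sqrt H.$$

The segments cut $\mathcal B$ into *pieces*. Split each piece into dyadic intervals, with at most two of each length. Then halve heavy intervals until none remains. Each resulting interval $Q$ has $\sum_Qg_t\le7\sqrt{G|Q|}$, and is either an initial interval or a half of a heavy one. Therefore, on $\mathcal E$,

$$\sum_{t\text{ played in the block}}(g_t-y_t)\le c\sqrt G\Big((1+Y)\sqrt H+\sum_{\text{pieces }I'}\sqrt{|I'|}\Big).\tag{10}$$

**Summing over blocks.** In an epoch of length $n$, the values $\sqrt H$ add to at most $4\sqrt n$. Their total is therefore at most $4\sqrt{ZT}$ on $\mathcal E$, and at most $4T$ always. Since each $Y$ has conditional mean at most $1$,

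$$\mathbb E\sum_{\text{blocks}}(1+Y)\sqrt H\le c\sqrt{ZT}.$$

On $\mathcal E$ there are at most $Z(3+\log_2T)$ pieces, of total length at most $T$. Their square-root lengths add to at most $c\sqrt{ZT\log T}$. The complement of $\mathcal E$ contributes $O(1)$ to the regret. Summing (10) gives $\mathbb ER_T\le c\sqrt{GZT\log T}$, as claimed.

**Memory and time.** A copy stores $O(JB\log T)$ vectors, and $O(\log T)$ copies are kept at once. Each round evaluates two copies on $K$ arms, which gives the time bound.

For the bit count, round each coordinate to a multiple of $2^{-9}T^{-2}$ after every step of (1). The map $w\mapsto(I-X_sX_s^\top/4)w$ is non-expansive. So the iterates have norm $O(\sqrt d+T)$, and each coordinate needs $O(\log(dT))$ bits.

For the same reason, the output differs by at most $\sqrt d/(512T)$ from that of the exact recursion on the same samples. The spare $\sqrt{d/n}$ in (6) absorbs the effect on $\hat r$ and $\omega$. Finally, rounding $y_t$ to a multiple of $1/T$ changes each sum by at most $1$, which the constant in $G$ absorbs. ∎

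## C Analysis of the Lower Bound

Let $L=\lfloor\sqrt{\log_2N}\rfloor$, $q=\lfloor N^{1/L}\rfloor$ and $k=\lfloor d/(Lq)\rfloor$. Then $L,q\ge2$, $q\le4^{\sqrt{\log_2N}}$ and $2^{-L}N\le q^L\le N$. For $C$ large enough, the hypotheses of Theorem 2 give

$$k\ge36L+\log N,\qquad M\le k^2/(12L).$$

Put $a=(Lq)^{-1/2}$, $b_l=a^{l-1}$ and $\rho_l=64^{-l}b_l$.

Let $\nu_k$ be the volume of the unit ball in $\mathbb R^k$. The *size* of a set in $\mathbb R^k$ is the radius of a ball with the same volume. We use $\nu_k\le(2\pi e/k)^{k/2}$ and $\nu_r\nu_{k-r}\le2^{k/2}\nu_k$. All families of sets below are jointly measurable.

### C.1 A Volume Lemma

**Lemma 4.** *Let $k\ge4$, $1\le r<k$ and $(b/\rho)^r\le2^k$. Let $\Xi$ be a $k\times k$ matrix with independent $\mathcal N(0,a^2/(9k))$ entries. For each $s\in\mathbb R^k$, let $F(s)$ be a fixed set of size at most $a\rho/5$. Then*

$$S=\{s:\|s\|\le b,\ \Xi^\top s\in F(s)\}$$

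*has size at most $8\rho$ with probability at least $1-2^{-kr}$.*

*Proof.* Fix $s_1,\dots,s_r$, and let $h_i$ be the distance from $s_i$ to the span of its predecessors. Given their images, $\Xi^\top s_i$ is Gaussian with covariance $a^2h_i^2I/(9k)$. Bounding its density shows that it lies in $F(s_i)$ with probability at most $\min\{1,(\rho/h_i)^k\}$.

Enlarge the span to dimension $r$, which only increases this bound. Its integral over $\|s_i\|\le b$ is then at most

$$\nu_rb^r\int_{\mathbb R^{k-r}}\min\{1,(\rho/\|y\|)^k\}\,dy=\frac kr\,\nu_r\nu_{k-r}\,b^r\rho^{k-r}\le\nu_k(4\rho)^k.$$

Integrating $s_r,\dots,s_1$ in turn gives $\mathbb E\operatorname{vol}(S)^r\le(\nu_k(4\rho)^k)^r$. Markov's inequality finishes the proof. ∎

### C.2 The Instance

Split $Lqk$ coordinates into groups $(l,j)\in[L]\times[q]$ of $k$ coordinates each, and call $l$ the level. Let $E_{l,j}\in\mathbb R^{d\times k}$ be the coordinate embedding of group $(l,j)$. For $l\ge2$, let $A_{l,j}\in\mathbb R^{d\times k}$ have independent $\mathcal N(0,a^2/(9k))$ entries in the rows of levels below $l$, and zeros elsewhere. Write $A_{>l}$ for the collection of matrices with level above $l$.

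Define $\phi\in\mathbb R^d$ level by level. Its level-one groups are independent and uniform in the unit ball. For $l\ge2$, set $E_{l,j}^\top\phi=A_{l,j}^\top\phi$. Unused coordinates are zero.

Each word $u\in[q]^l$ gets a matrix $U_u$ with $k$ orthonormal columns supported on levels at most $l$, and a vector $s_u=U_u^\top\phi$. Start with $U_j=E_{1,j}$. For a child $uj$, put

$$\Xi=U_u^\top A_{l+1,j},\qquad\Pi=A_{l+1,j}-U_u\Xi,\qquad U_{uj}=(E_{l+1,j}-\Pi)(I+\Pi^\top\Pi)^{-1/2}.$$

Then

$$s_{uj}=(I+\Pi^\top\Pi)^{-1/2}\,\Xi^\top s_u.\tag{11}$$

In particular, the pair $(U,s)$ of every descendant of $u$ is a function of $(U_u,s_u,A_{>l})$.

A standard Gaussian $n_1\times n_2$ matrix has norm above $\sqrt{n_1}+\sqrt{n_2}+t$ with probability at most $e^{-t^2/2}$. Hence each of the events

$$\big\|[A_{l,1}\cdots A_{l,q}]\big\|>1,\qquad\|s_{uj}\|>a\|s_u\|\tag{12}$$

has probability at most $e^{-2k}$. Call the draw *valid* if none of them occurs. This has probability at least $1-(L+2N)e^{-2k}\ge3/4$. For a valid draw, $\|\phi\|^2\le2^Lq$ and $\|s_u\|\le b_l$ at depth $l$.

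Let $h=\lfloor T/q^L\rfloor$ and $b=b_L$, and set

$$\theta=\beta\phi,\qquad\beta=\min\big\{(2^Lq)^{-1/2},\ k/(b\sqrt{8h})\big\}.$$

Visit the leaves $u\in[q]^L$ in lexicographic order, for $h$ rounds each. Any leftover rounds repeat the last leaf. At leaf $u$ the two arms are $\pm U_u\zeta_t$, with $\zeta_t$ uniform on the unit sphere of $\mathbb R^k$. Rewards take the values $\pm1$, with mean $\pm\beta\zeta_t^\top s_u$ if $\|s_u\|\le b$ and mean zero otherwise. A valid draw gives an instance satisfying Assumption 1 with $P_T=0$ and $N_T\le N$.

### C.3 The Learner Cannot Locate $s_u$

In this subsection, fix the learner's tape, the vectors $\zeta_t$ and the uniform variables that generate the rewards. Let $m_u$ be the learner's state just before the first leaf below $u$. Passing through a leaf $u$ maps the state to a function of $(m_u,U_u,s_u)$.

**Lemma 5.** *Let $u$ have depth $l$, and let $F$ be a set of size at most $\rho_l$ determined by $(m_u,U_u,A_{>l})$. Then $\mathbb P(s_u\in F)\le l^2\,4^{-k}$.*

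*Proof.* For $l=1$, the vector $s_j$ is independent of $(m_j,A_{>1})$, so the probability is at most $64^{-k}$.

Now let $F$ be such a set for a word $uj$ of depth $l+1$. Let $\mathcal H$ consist of $U_u$, $\Pi$ and all of $A_{>l}$ except $A_{l+1,j}$. The matrix $\Xi$ is independent of $\mathcal H$ and has the law in Lemma 4.

The state $m_{uj}$ is a function of $(m_u,s_u,\mathcal H)$, and $U_{uj}$ is a function of $\mathcal H$. By (11), the event $s_{uj}\in F$ can therefore be written as $\Xi^\top s_u\in F_{m_u}(s_u)$, for sets $F_m(s)$ determined by $\mathcal H$. If $\|\Pi\|\le1$, these sets have size at most $\sqrt2\rho_{l+1}\le a\rho_l/40$.

For each state $m$, define

$$S_m=\{s:\|s\|\le b_l,\ \Xi^\top s\in F_m(s)\}.$$

Given $\mathcal H$ with $\|\Pi\|\le1$, apply Lemma 4 with radius $b_l$, $\rho=\rho_l/8$ and $r=\lfloor k/(6L)\rfloor$. Its hypothesis holds because $b_l/\rho\le64^L$. So all $2^M$ sets $S_m$ have size at most $\rho_l$, except with probability $2^{M-kr}\le4^{-k}$.

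The set $S_{m_u}$ is determined by $(m_u,U_u,A_{>l})$. Replace it by the empty set when its size exceeds $\rho_l$, and apply the induction hypothesis. With (12),

$$\mathbb P(s_{uj}\in F)\le l^24^{-k}+4^{-k}+\mathbb P(\|\Pi\|>1)+\mathbb P(\|s_u\|>b_l)\le(l+1)^24^{-k}.\qquad∎$$

### C.4 Proof of Theorem 2

Consider a round at leaf $u$. Given the state, the tape and $U_u$, the learner chooses a sign $\chi(\zeta_t)$. Let $\kappa=\mathbb E|\zeta_{t,1}|\ge1/(2\sqrt k)$ and $e=\mathbb E_\zeta[\chi(\zeta)\zeta]/\kappa$, so that $\|e\|\le1$. For a valid draw, the conditional expected regret of the round is

$$\beta\kappa\big(\|s_u\|-e^\top s_u\big).$$

Put $\epsilon=64^{-2L}/2$ and

$$F=\{s:\|s\|\le b,\ \|s\|-e^\top s\le\epsilon^2b/2\}.$$

Every point of $F$ is within $\epsilon b$ of a fixed line through $0$ and $e$. So

$$\operatorname{vol}(F)\le\nu_1\nu_{k-1}b^k\epsilon^{k-1}\le\nu_kb^k(2\epsilon)^{k/2},$$

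and $F$ has size at most $\rho_L$.

Let $\mathbb P_0$ be the law of the process in which the rewards at leaf $u$ are fair coins. Under $\mathbb P_0$, the vector $e$ is determined by $(m_u,U_u)$ and the randomness fixed in Section C.3. Lemma 5 gives $\mathbb P_0(s_u\in F)\le L^24^{-k}\le2^{-k}$.

A sign with mean $z$ has relative entropy at most $z^2$ from a fair sign. By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le h\beta^2b^2/k\le k/8$. The data-processing inequality then gives

$$\mathbb P(s_u\in F)\le\frac{k/8+\log2}{k\log2}\le\frac14.$$

With probability at least $1/2$, the draw is valid and $s_u\notin F$. In that case the round has conditional regret at least $\beta\kappa\epsilon^2b/2$. Summing over $q^Lh\ge T/2$ rounds, some valid draw has

$$\mathbb ER_T\ge64^{-4L-1}\,T\beta b/\sqrt k.$$

Since $T\ge(kq^L)^2$, the definition of $\beta$ gives $\beta b/\sqrt k\ge(2L)^{-L/2}\sqrt{kq^L/T}$. Finally, $kq^L\ge dN/(2^{L+1}Lq)$. All the losses are $\exp(O(\sqrt{\log N}\log\log N))$, so $\mathbb ER_T\ge\sqrt{dNT}/\psi$ for $C$ large enough. ∎
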